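\documentclass[11pt, letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\large\bf Computing robust control invariant sets from constant disturbances:\\ How many rounds are needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The graph algorithm of Decardi-Nelson and Liu holds the disturbance constant, computes a control invariant set for each constant value, intersects these sets, and repeats. This paper bounds the number of repetitions, or equivalently the number of times a harmful disturbance has to change its value. We consider systems $x^+=x+\tau f(x,u,w)$ in $\R^n$ with compact constraints and a sampling period $\tau$ that is small in terms of the accuracy $\eps$. The disturbance is inflated by $\eps$, and we count the rounds after which every remaining state can be kept within $\eps$ of the constraint set forever. For bounded Lipschitz dynamics and $n\ge2$, the worst-case number has exact order $\eps^{-n-2}$ under Isaacs' condition, and $\eps^{-n-1}$ for disturbance affine systems with a convex disturbance set. For linear systems with convex constraints, $O(\eps^{-2})$ rounds suffice in every dimension and yield an explicit robust control invariant set. If such a system has a robustness margin, the Hausdorff error after $k$ rounds without inflation is $O(1/k+\tau)$. Two families of examples give the lower bounds, and show that both linear exponents are the best ones valid in all dimensions.
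\end{abstract}

\noindent{\bf Keywords:} Invariant sets; Viability kernels; Inner approximation; Rate of convergence; Differential games.

\section{Introduction}\label{sec:intro}

A robust control invariant set (RCIS) certifies that constraints can be met forever in the presence of disturbances, which makes it a basic object in constrained control \cite{blanchini1999}. The largest RCIS is usually approximated by the recursion of Bertsekas \cite{bertsekas1972}. Each iteration looks one sampling period $\tau$ ahead and removes a layer of thickness $O(\tau)$. The number of iterations therefore grows at least like $1/\tau$ under fast sampling.

Decardi-Nelson and Liu \cite{decardi2020} proceed differently. For each \emph{constant} disturbance they solve an infinite-horizon control problem on a directed graph. They keep the states that survive all of these problems, and start again from the smaller set. We call this step a \emph{round}. Apart from quantization, a state survives $k$ rounds exactly when it can be kept safe against disturbances that change value at most $k-1$ times, each value being announced as it takes effect. This raises the question studied here: \emph{how many changes of value must be allowed before surviving them implies surviving every disturbance?} The horizon is infinite and the disturbance picks its switching times in response to the controller, so finite-horizon discretization estimates do not give the answer.

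In continuous time, the repeated intersection of viability kernels goes back to Cardaliaguet, Quincampoix and Saint-Pierre, and its limit is the discriminating kernel \cite{cqs1994,cardaliaguet1996}. To our knowledge, no rate or bound on the number of rounds is available, even for linear systems. Rungger and Tabuada \cite{rungger2017} used an inflated disturbance to make the one-step recursion terminate for linear systems, and this device is adopted in \cite{decardi2020}. Liu and Ozay \cite{liu2022} obtained convergence rates for the linear one-step recursion started from an invariant set. Sadraddini and Belta \cite{sadraddini2016} used a disturbance margin and a counting argument to bound the length of safe input sequences for monotone systems. None of these bounds concerns the number of changes of the disturbance. The number of course corrections has been studied for particular pursuit games with simple motion \cite{maity2023}.

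This paper answers the question for three classes of systems. The table gives the number of rounds needed at accuracy $\eps$ (Definition~\ref{def:suff}) when $\tau$ is sufficiently small. The bounds do not depend on $\tau$. The lower bounds are worst cases over systems with fixed bounds on their data, and the worst system depends on $\eps$.
\begin{center}
\begin{tabular}{lll}
\hline
Class & Sufficient & Necessary in the worst case\\
\hline
Lipschitz, Isaacs' condition & $O(\eps^{-n-2})$ & $\Omega(\eps^{-n-2})$, $n\ge2$\\
Lipschitz, disturbance affine & $O(\eps^{-n-1})$ & $\Omega(\eps^{-n-1})$, $n\ge2$\\
Linear, convex constraints & $O(\eps^{-2})$ & $\Omega(\eps^{-2+2/(n+2)})$, $n$ even\\
\hline
\end{tabular}
\end{center}
For linear systems we also give a formula that converts the constant-disturbance sets into an RCIS, a stopping rule, and a rate of convergence under a robustness margin. The exact linear exponent in a fixed dimension is left open.

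Section~\ref{sec:prelim} formulates the problem. Section~\ref{sec:main} proves the upper bounds and transfers them to graphs. Section~\ref{sec:examples} constructs the examples behind the lower bounds, and Section~\ref{sec:concl} concludes.

\medskip
\noindent\textbf{Notation.} $|\cdot|$ and $\ip{\cdot}{\cdot}$ are the Euclidean norm and inner product, and $\mathbf e_1,\mathbf e_2$ are the first two coordinate vectors. $\B$ is the closed Euclidean unit ball of $\R^n$, except for linear systems, where it is the closed unit ball of an arbitrary norm $\|\cdot\|$. Sums of sets are Minkowski sums.

\section{Preliminaries}\label{sec:prelim}

\subsection{System description}

We study the sampled system
\begin{equation}\label{sys}
x^+=x+\tau f(x,u,w),\qquad x\in X\subset\R^n,\quad u\in U,\quad w\in W,
\end{equation}
with input $u$, disturbance $w$ and sampling period $\tau>0$. The nonlinear example of \cite{decardi2020} has this form. The sets $X,U,W$ are nonempty compact subsets of Euclidean spaces, and $f$ is continuous on $\R^n\times U\times W$. Each result uses one of the following assumptions.

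\begin{assumption}[Lipschitz system with Isaacs' condition]\label{as:I}
For some $M\ge1$, we have $X\subseteq M\B$, $|f|\le M$, and $f$ is $M$-Lipschitz in $x$. For all $x,p\in\R^n$ there are $u^*\in U$ and $w^*\in W$ such that
\begin{equation}\label{isaacs}
\ip{p}{f(x,u^*,w)}\le\ip{p}{f(x,u,w^*)}\qquad\text{for all }u\in U,\ w\in W.
\end{equation}
\end{assumption}

\begin{assumption}[Disturbance affine system]\label{as:A}
$f(x,u,w)=f_0(x,u)+h(x)w$ and $W$ is convex. For some $M\ge1$, we have $X\subseteq M\B$, and both $f$ and $h(x)w$ are bounded by $M$ and $M$-Lipschitz in $x$.
\end{assumption}

\begin{assumption}[Linear system]\label{as:L}
$f(x,u,w)=Ax+Bu+w$, the sets $X,U,W$ are convex, and $0\in W$. The positive constants $a,r,D$ satisfy $a\ge\max\{1,\|A\|\}$, $W+\B\subseteq r\B$ and $\operatorname{diam}X\le D$.
\end{assumption}

\begin{definition}[Robust control invariant set \cite{blanchini1999}]
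A set $S$ is an RCIS if for each $x\in S$ there is $u\in U$ with $x+\tau f(x,u,w)\in S$ for all $w\in W$. The largest RCIS contained in a set $Y$ is denoted by $R(Y)$.
\end{definition}

The closure of an RCIS is an RCIS, because $U$ is compact and $f$ is continuous. Hence $R(Y)$ is compact when $Y$ is. We call a control law \emph{causal} if it uses only the initial state and past disturbances. If a causal law keeps all trajectories from $x$ in $Y$, then the states it can reach form an RCIS, and so $x\in R(Y)$.

\subsection{Selection rounds and problem formulation}

For $w\in W$, let $V_w(Y)$ be the set of states in $Y$ from which some input sequence keeps the trajectory in $Y$ forever when the disturbance is constantly $w$. Without quantization, the selection step of \cite{decardi2020} is the recursion
\begin{equation}\label{rounds}
X_0=X,\qquad X_{k+1}=\bigcap_{w\in W}V_w(X_k).
\end{equation}
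By induction, $R(X)\subseteq X_{k+1}\subseteq X_k$. We return to the graphs in Section~\ref{sec:graph}.

The \emph{inflated system} is
\begin{equation}\label{infl}
x^+=x+\tau\big(f(x,u,w)+d\big),
\end{equation}
with disturbance $(w,d)\in W\times\eps\B$. We write $X_k^\eps$ for the iterates \eqref{rounds} of this system, in which both $w$ and $d$ are held constant.

\begin{definition}[Sufficient number of rounds]\label{def:suff}
We say that $k$ rounds suffice at accuracy $\eps$ if
\[
X_k^\eps\subseteq R(X+\eps\B).
\]
\end{definition}

In that case $X_k^\eps$ lies between the largest RCIS of \eqref{infl} in $X$ and the largest RCIS of \eqref{sys} in $X+\eps\B$. If the state constraint is first tightened by $\eps$, one obtains an inner approximation of the largest RCIS for the original constraint.

Some condition such as \eqref{isaacs} is needed. Take $X=U=W=[-1,1]$ and $f=\frac12-(u-w)^2$. For $0\le\eps\le\frac12$, every $(w,d)$ admits an input with $f+d=0$, so $X_k^\eps=X$ for all $k$. However, $w=u$ gives $x^+=x+\tau/2$, so no nonempty bounded RCIS exists. In particular, the convergence to $R(X)$ stated in \cite[Theorem 3]{decardi2020} fails for general smooth dynamics. We use no theorem of that paper.

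\section{Main results}\label{sec:main}

We first treat the two nonlinear classes together. We then show that convexity removes the dependence on the dimension for linear systems.

\subsection{Inner approximation}

Put $s=2$ under Assumption~\ref{as:I} and $s=1$ under Assumption~\ref{as:A}. For $0<\eps\le1$, let
\[
\rho=\frac{\eps}{6M},\qquad q=\lceil 60\rho^{-s}\rceil .
\]
The first lemma makes the true state follow an auxiliary state, called the guide, whose disturbance changes rarely. Control with a guide, and the choice of inputs in the case $s=2$, are due to Krasovskii and Subbotin \cite{krasovskii1988}.

\begin{lemma}\label{lem:track}
Let Assumption~\ref{as:I} or~\ref{as:A} hold, and let $\tau\le\rho^s/(15M)$. From any state in $X^\eps_{j+q}+2\rho\B$, a causal law steers \eqref{sys} into $X_j^\eps+\rho\B$ in a fixed positive number of steps without leaving $X+\eps\B$.
\end{lemma}

\begin{proof}
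Choose an integer $\nu\ge1$ such that $\Delta=\nu\tau$ and $\theta=M\Delta$ satisfy $\rho^s/30\le\theta\le\rho^s/15$. Then $q\theta\ge2$. We use $q$ blocks of $\nu$ steps. Let $y$ be the true state and $x$ the guide at the start of a block. Subscripts $t$ denote values during the block, and primes denote values at its end.

Initially $x\in X^\eps_{j+q}$ and $|y-x|\le2\rho$. If $x\in X^\eps_{l+1}$ at the start of a block, then for any constant disturbance in \eqref{infl} there are inputs $u_t$ that keep the guide in $X^\eps_l$. After $q$ blocks the guide is therefore in $X_j^\eps$. Within a block, $|x_t-x|\le2\theta$. It remains to choose the guide's disturbance and the true input.

\emph{Case $s=2$.} Let $z=y-x$ and suppose $|z|\le2\rho$. Take $u^*,w^*$ from \eqref{isaacs} with $p=z$. Apply $u^*$ to the true system, and give the guide the disturbance $(w^*,2Mz)$, which is admissible. Then
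\[
z'-z=\tau\sum_{t=0}^{\nu-1}\big[f(y_t,u^*,w_t)-f(x_t,u_t,w^*)\big]-2\theta z,\qquad |z'-z|\le3\theta .
\]
Since $|y_t-x|\le|z|+\theta$, replacing $y_t$ and $x_t$ by $x$ and using \eqref{isaacs} gives
\[
\ip{z}{z'-z}\le\theta|z|(|z|+3\theta)-2\theta|z|^2 .
\]
Therefore
\[
|z'|^2\le(1-2\theta)|z|^2+15\theta^2\le(1-2\theta)|z|^2+\theta\rho^2 .
\]
The bound $|z|\le2\rho$ persists, and after $q$ blocks $|z|^2\le(4\ee^{-4}+\frac12)\rho^2\le\rho^2$.

\emph{Case $s=1$.} We keep a variable $\omega\in W$, initially arbitrary, and define $z$ by
\[
y-x=\Delta h(x)\omega+z .
\]
Initially $|z|\le2\rho+\theta\le3\rho$. While $|z|\le3\rho$, the disturbance $(\omega,2Mz)$ is admissible, and we give it to the guide. Apply the guide's inputs $u_t$ to the true system. Let $\omega'\in W$ be the mean of the true disturbances over the block. Then
\[
z'=(1-2\theta)z+\Delta h(x)\omega-\Delta h(x')\omega'+\tau\sum_{t=0}^{\nu-1}\big[f(y_t,u_t,w_t)-f(x_t,u_t,\omega)\big].
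\]
If $y_t$, $x_t$ and $x'$ are replaced by $x$, all terms but the first cancel. Since $|y_t-x|\le|z|+2\theta$, the replacement changes the right side by at most $\theta(|z|+4\theta)+2\theta^2$. Hence
\[
|z'|\le(1-\theta)|z|+6\theta^2\le(1-\theta)|z|+\tfrac25\theta\rho .
\]
The bound $|z|\le3\rho$ persists, and after $q$ blocks $|y-x|\le(3\ee^{-2}+\frac25+\frac1{15})\rho\le\rho$.

In both cases the law is causal, and the true state stays within $3\rho+2\theta\le\eps$ of $X$.
\end{proof}

The lemma spends $q$ rounds to halve a distance. A counting argument now lets us spend the same $q$ rounds forever.

\begin{theorem}\label{thm:nonlin}
Let Assumption~\ref{as:I} hold with $s=2$, or Assumption~\ref{as:A} with $s=1$. Let $0<\eps\le1$ and $\tau\le\rho^s/(15M)$. Then $k$ rounds suffice at accuracy $\eps$ whenever
\[
k\ge q\big(1+(1+2M/\rho)^n\big).
\]
The right side is at most $C\eps^{-n-s}$, where $C$ depends only on $n$ and $M$.
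\end{theorem}

\begin{proof}
By comparison of volumes, $X$ contains at most $P=\lfloor(1+2M/\rho)^n\rfloor$ points at mutual distances greater than $\rho$. We claim that
\begin{equation}\label{loop}
X^\eps_{j}\subseteq X^\eps_{j+q}+\rho\B
\end{equation}
for some $j\in\{0,q,\dots,Pq\}$. Otherwise, pick a point violating \eqref{loop} for each such $j$. The iterates are nested, so these $P+1$ points are more than $\rho$ apart, a contradiction.

For this $j$, Lemma~\ref{lem:track} steers $X^\eps_{j+q}+2\rho\B$ into itself without leaving $X+\eps\B$. Repeating the law gives $X^\eps_k\subseteq X^\eps_{j+q}\subseteq R(X+\eps\B)$.
\end{proof}

\subsection{Special case: Linear systems}

Let Assumption~\ref{as:L} hold and $0\le\eps\le1$. The disturbance of \eqref{infl} acts only through $\omega=w+d\in W_\eps:=W+\eps\B$. For $0\le j<k$ and $\Delta>0$, define
\begin{equation}\label{Sdef}
\bar V(\omega)=\frac1{k-j}\sum_{l=j}^{k-1}V_\omega(X_l^\eps),\qquad
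S=\bigcup_{\omega\in W_\eps}\big(\bar V(\omega)+\Delta\omega\big).
\end{equation}
Minkowski sums of successive iterates are a familiar source of invariant sets; see for example \cite{rungger2017}. The role of the shift $\Delta\omega$ is to pass the true disturbance through a low-pass filter with time constant $\Delta$, so that it can be treated as nearly constant.

\begin{lemma}\label{lem:filter}
Let Assumption~\ref{as:L} hold. Suppose that $X_j^\eps\subseteq X_k^\eps+(k-j)\eta\B$ with $\eta\ge0$, and that $\Delta\ge\tau$. Put $\gamma=ar\Delta+\eta/\Delta$. Then $X_k^\eps\subseteq S\subseteq X+\gamma\B$, and for each $y\in S$ there are $u\in U$ and $e\in\gamma\B$ such that
\[
y+\tau(Ay+Bu+e+w)\in S\qquad\text{for all }w\in W_\eps .
\]
\end{lemma}

\begin{proof}
Convex combinations of trajectories are trajectories. Thus $\{(x,\omega):\omega\in W_\eps,\ x\in V_\omega(Y)\}$ is convex whenever $Y$ is. It follows that every $X_l^\eps$ is convex and that $\bar V$ has a convex graph. Averaging inputs shows that $\bar V(\omega)$ is control invariant for the constant disturbance $\omega$.

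Let $Q=\frac1{k-j}\sum_{l=j+1}^kX_l^\eps$. Since $X^\eps_{l+1}\subseteq V_\omega(X^\eps_l)\subseteq X^\eps_l$, we have, for every $\omega\in W_\eps$,
\begin{equation}\label{sandwich}
X_k^\eps\subseteq Q\subseteq\bar V(\omega)\subseteq\frac1{k-j}\sum_{l=j}^{k-1}X_l^\eps\subseteq X\cap(Q+\eta\B).
\end{equation}
Together with $0\in W_\eps\subseteq r\B$ and $a\ge1$, this gives the two inclusions for $S$.

Now let $y=x+\Delta\omega$ with $x\in\bar V(\omega)$. Choose $u\in U$ with $x'=x+\tau(Ax+Bu+\omega)\in\bar V(\omega)$, and then $z\in Q$ with $\|z-x'\|\le\eta$. Set
\[
e=\frac{z-x'}{\Delta}-\Delta A\omega\in\gamma\B,\qquad \lambda=\frac\tau\Delta\in(0,1].
\]
Direct substitution gives
\[
y+\tau(Ay+Bu+e+w)=\big[(1-\lambda)x'+\lambda z\big]+\Delta\big[(1-\lambda)\omega+\lambda w\big].
\]
By \eqref{sandwich}, $z\in\bar V(w)$ for every $w\in W_\eps$. As the graph of $\bar V$ is convex, the right side belongs to $S$.
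\end{proof}

\begin{theorem}\label{thm:lin}
Let Assumption~\ref{as:L} hold, $0<\eps\le1$ and $\tau\le\eps/(2ar)$. Then $k\ge1$ rounds suffice at accuracy $\eps$ under either of the conditions
\[
\text{(i)}\quad k\ge\frac{4arD}{\eps^2},\qquad\qquad
\text{(ii)}\quad X^\eps_{k-1}\subseteq X^\eps_k+\frac{\eps^2}{4ar}\B .
\]
More precisely, if $X_k^\eps\ne\emptyset$, take $\Delta=\eps/(2ar)$ in \eqref{Sdef}, with $j=0$ in case (i) and $j=k-1$ in case (ii). Then $S$ is an RCIS of \eqref{sys} and $X^\eps_k\subseteq S\subseteq X+\eps\B$.
\end{theorem}

\begin{proof}
There is nothing to prove if $X_k^\eps$ is empty. Otherwise Lemma~\ref{lem:filter} applies in both cases with $\eta=\eps^2/(4ar)$, which gives $\gamma=\eps$. Given $y\in S$, take $u$ and $e$ from the lemma. For each $w\in W$ we have $w-e\in W_\eps$, and hence $y+\tau(Ay+Bu+w)\in S$.
\end{proof}

The bound in (i) does not involve $n$, $B$, $U$ or $\tau$, and needs no controllability or stability assumption. Condition (ii) is a stopping rule whose tolerance does not shrink with the sampling period.

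\subsection{Convergence of the algorithm for linear systems}

We next consider the outer approximations $X_k$, computed without inflation. When $R(X)\neq\emptyset$, their Hausdorff error is
\[
\mathcal E_k=\min\{t\ge0:\ X_k\subseteq R(X)+t\B\}.
\]

\begin{theorem}\label{thm:rate}
Let Assumption~\ref{as:L} hold. Suppose that for some $\delta\in(0,1]$ the system with disturbance set $W+\delta\B$ has a nonempty RCIS $K$ with $K+\delta\B\subseteq X$. Then, for all $k\ge0$,
\[
\mathcal E_k\le\frac{24\,arD^2}{\delta^2(k+1)}+\frac{2arD}{\delta}\,\tau .
\]
\end{theorem}

\begin{proof}
Let $0\le j<k$. Since $R(X)\subseteq X_k$, Lemma~\ref{lem:filter} applies with $\eps=0$, $\eta=\mathcal E_j/(k-j)$ and $\Delta=\tau+\sqrt{\eta/(ar)}$. For these values $\gamma\le ar\tau+2\sqrt{ar\eta}$.

We claim that $\mathcal E_k\le\mu D$, where $\mu=\gamma/\delta$. This is clear if $\mu\ge1$. Otherwise put $S'=(1-\mu)S+\mu K$. Then
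\[
S'\subseteq(1-\mu)X+\mu(K+\delta\B)\subseteq X .
\]
For $y\in S$ take $u,e$ from the lemma, and for $\tilde y\in K$ take an input $\tilde u$ that robustly keeps it in $K$. Under the input $(1-\mu)u+\mu\tilde u$ and a disturbance $w\in W$, the successor of $(1-\mu)y+\mu\tilde y$ equals
\[
(1-\mu)\big[y+\tau(Ay+Bu+e+w)\big]+\mu\big[\tilde y+\tau(A\tilde y+B\tilde u+w+d)\big],
\]
where $d=-(1-\mu)e/\mu\in\delta\B$. This point is in $S'$, so $S'\subseteq R(X)$. Each $x\in X_k\subseteq S$ is within $\mu D$ of $(1-\mu)x+\mu\tilde y\in S'$, which proves the claim.

Write $C_1=arD^2/\delta^2$ and $C_2=arD/\delta$. The claim gives
\[
\mathcal E_k\le C_2\tau+2\sqrt{\frac{C_1\mathcal E_j}{k-j}}\le C_2\tau+\frac{\mathcal E_j}4+\frac{4C_1}{k-j}.
\]
We finish by induction. Since $D\ge2\delta$, we have $\mathcal E_0\le D\le C_1$. For $k\ge1$ take $j=\lfloor k/2\rfloor$, so that $j+1\ge(k+1)/2$ and $k-j\ge(k+1)/3$. Then
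\[
\mathcal E_k\le C_2\tau+\frac14\Big(\frac{48C_1}{k+1}+2C_2\tau\Big)+\frac{12C_1}{k+1}\le\frac{24C_1}{k+1}+2C_2\tau.\qedhere
\]
\end{proof}

\subsection{Graph construction}\label{sec:graph}

We now describe the quantized rounds of \cite{decardi2020}, with exact images of cells. Let $R_0=X$ be a finite union of closed cells. In each round the cells of $R_k$ may first be subdivided. For every $(w,d)\in W\times\eps\B$, draw an edge from one cell to another if \eqref{infl} maps some point of the first into the second for some input. The set $R_{k+1}$ is the union of the cells from which an infinite path starts in each of these graphs.

\begin{proposition}\label{prop:graph}
For any choice of cells, $X_k^\eps\subseteq R_k$. Suppose also that all cells have diameter at most $\tau\eps/6$, and that the hypotheses of Theorem~\ref{thm:nonlin} or of Theorem~\ref{thm:lin}(i) hold with $\eps,M,r$ replaced by $\eps/2,M+1,r+1$. Then $R_k\subseteq R(X+\eps\B)$.
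\end{proposition}

\begin{proof}
A trajectory that stays in $R_k$ defines an infinite path, so the first assertion follows by induction.

For the second, consider the auxiliary dynamics $f+e+d'$, with an extra input $e\in\frac\eps2\B$ and an extra disturbance $d'\in\frac\eps2\B$. They satisfy the same assumption as $f$, with constant $M+1$ or $r+1$. Each of their RCISs is an RCIS of \eqref{sys}, because the disturbance $d'=-e$ is allowed.

Take an infinite path in the graph of $(w,d)$, with points $x_t$ and inputs $u_t$ realizing its edges, and let $x$ be any point of its first cell. The conditions on $\tau$ make the right side of \eqref{infl} $2$-Lipschitz in the state. Hence $x,x_1,x_2,\dots$ satisfies \eqref{infl} up to errors of at most three cell diameters, that is, at most $\tau\eps/2$. These errors can be supplied by $e$. By induction, $R_k$ is contained in the $k$-th iterate of the auxiliary system inflated by $\eps/2$. The relevant theorem, applied to that system, completes the proof.
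\end{proof}

By the first assertion, the lower bounds of the next section hold for the graph algorithm however fine its cells are.

\section{Illustrative examples}\label{sec:examples}

This section shows that the exponents above are needed. In each example a freely varying disturbance wins slowly, while each constant value gains only a very small amount.

\subsection{Example 1: A linear system}

Let $n=2m+2$ with $m\ge0$. Identify $\R^n$ with $\mathbb C^{m+1}$, write $x=(x_0,\dots,x_m)$, and use the norm $\|x\|=\max_j|x_j|$. Fix an integer $N\ge100$ and $\alpha\in\{0,1\}$, and put
\[
\kappa=N^{-n-2},\qquad b=\frac1{4\pi N^2},\qquad
Z=\Big\{p\in\mathbb C^{m+1}:\ |p_j|=1,\ p_j^{N^j}=p_0^{N^{2j}}\text{ for }0\le j\le m\Big\}.
\]
The system is $f=Ax+u+w$, with
\begin{equation}\label{linex}
\begin{gathered}
A=\operatorname{diag}(\alpha+\ii,6,\dots,6),\qquad X=W=\B,\\
U=\big\{u\in4\B:\ \ip pu\ge\kappa-\alpha-(m+1)\text{ for all }p\in Z\big\}.
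\end{gathered}
\end{equation}
Assumption~\ref{as:L} holds with $a=6$ and $r=D=2$.

The first coordinate rotates like a clock, and the disturbance gains by pushing along a direction $p\in Z$ that turns with it. The other coordinates of $p$ record the angle of $p_0$ on finer and finer scales, in the spirit of Assouad's embedding \cite{assouad1983}. As a result, a constant disturbance is effective only over a very short range of angles. We begin with the freely varying disturbance.

\begin{lemma}\label{lem:win}
Let $\tau\le\kappa/10$. If $\alpha=0$, then $R(2\B)=\emptyset$. If $\alpha=1$, then $|x_0|\le1-0.9\kappa$ on $R(2\B)$.
\end{lemma}

\begin{proof}
Let $\Phi(x)=\max_{p\in Z}\ip px$. For fixed $p_0$, the coordinates $p_j$ with $j\ge1$ range independently over the vertices of regular $N^j$-gons. Thus $\Phi(x)\ge|x_0|$. Fix $x\in2\B$ and a maximizer $p$. If $j\ge1$ and $x_j\ne0$, the angle $\beta_j$ between $p_j$ and $x_j$ is at most $\pi N^{-j}$.

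Let $\vartheta=\arg(1+\tau\alpha+\ii\tau)\in(0,\tau]$, and define $p'\in Z$ by $p'_j=p_j\ee^{\ii N^j\vartheta}$. Since $|1+\tau\alpha+\ii\tau|$ differs from $1+\tau\alpha$ by at most $\tau^2/2$,
\[
\ip{p_0'}{(1+\tau\alpha+\ii\tau)x_0}\ge(1+\tau\alpha)\ip{p_0}{x_0}-\tau^2 .
\]
For $j\ge1$ we have $N^{2j}\tau\le1$ and $\cos\beta_j\ge0.99$, so
\[
\cos(\beta_j\pm N^j\vartheta)\ge\cos\beta_j-\pi\tau-\tau/2\ge(1-4\tau)\cos\beta_j .
\]
As $(1+6\tau)(1-4\tau)\ge1+\tau$, it follows that $\ip{p_j'}{(1+6\tau)x_j}\ge(1+\tau\alpha)\ip{p_j}{x_j}$. Take $w=p'$. Then $\ip{p'}{u+w}\ge\kappa-\alpha$ for every $u\in U$, and therefore
\[
\Phi(x^+)\ge\ip{p'}{x^+}\ge\Phi(x)+\tau\big(\alpha\Phi(x)-\alpha+0.9\kappa\big).
\]
If the compact set $R(2\B)$ is nonempty, the last bracket must be nonpositive at a point where $\Phi$ is largest on it. Both assertions follow.
\end{proof}

\begin{lemma}\label{lem:clock}
For every $w\in W$ there is $p^*\in Z$ such that each $p\in Z$ with $p_0=p_0^*\ee^{\ii t}$, $|t|\le\pi$, satisfies
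\[
(m+1)-\ip pw\ge2b|t|-\kappa/2 .
\]
\end{lemma}

\begin{proof}
Let $p^*$ be a point of $Z$ nearest to $w$ in the Euclidean norm. Since $|w_j|\le1$ for all $j$,
\[
(m+1)-\ip pw\ge\tfrac12|p-w|^2\ge\tfrac18|p-p^*|^2 .
\]
If $|t|<\pi N^{-n}$, then $2b|t|<\kappa/2$ and we are done. Otherwise choose $j\in\{0,\dots,m\}$ with $\pi N^{-2}\le N^{2j}|t|\le\pi$. By the definition of $Z$,
\[
N^j|p_j-p_j^*|\ge\big|p_j^{N^j}-(p_j^*)^{N^j}\big|=\big|\ee^{\ii N^{2j}t}-1\big|\ge\tfrac2\pi N^{2j}|t| .
\]
Hence $|p-p^*|^2\ge\frac4{\pi^2}N^{2j}t^2\ge16b|t|$.
\end{proof}

\begin{lemma}\label{lem:disc}
Let $0\le\eps\le\kappa/n$ and $\eta=11520\pi N^{-2n-2}$. If $\tau$ is sufficiently small in terms of $n$ and $N$, and $k\eta\le\frac12$, then $X_k^\eps$ contains every point $(x_0,0,\dots,0)$ with $|x_0|^2\le1-k\eta$.
\end{lemma}

\begin{proof}
Fix $(w,d)$ and take $p^*$ from Lemma~\ref{lem:clock}. For $|x_0|\le1$ and $v\in[-b,b]$, consider
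\[
u=-w-d+\big(-\alpha x_0+p_0^*(2\kappa+\ii v),\,0,\dots,0\big)\in4\B .
\]
Let $p\in Z$ with $p_0=p_0^*\ee^{\ii t}$ and $|t|\le\pi$. We have $|\ip pd|\le(m+1)\eps\le\kappa/2$. Since $2\kappa\le b$, we also have $2\kappa\cos t+v\sin t\ge2\kappa-2b|t|$. Thus
\[
\ip pu\ge\big(-(m+1)+2b|t|-\tfrac\kappa2\big)-\tfrac\kappa2-\alpha+\big(2\kappa-2b|t|\big)=\kappa-\alpha-(m+1),
\]
so $u\in U$. This input keeps $x_1,\dots,x_m$ at zero. The variable $z=z_1+\ii z_2=x_0/p_0^*$ then obeys
\begin{equation}\label{planar}
z^+=z+\tau(\ii z+2\kappa+\ii v).
\end{equation}

Use the feedback $v=-b\operatorname{sgn}z_2$. Put $\sigma=6\kappa/b=24\pi N^{-n}<0.008$, so that $\eta=480\kappa\sigma$, and define
\[
E(z)=\tfrac12|z|^2-60\kappa\sigma z_1\arctan(z_2/\sigma).
\]
For $|z|\le\frac54$ we have $|E(z)-\frac12|z|^2|\le\eta/4$. The derivative of $E$ along the velocity in \eqref{planar} is
\[
2\kappa z_1-b|z_2|-60\kappa\sigma(2\kappa-z_2)\arctan(z_2/\sigma)-\frac{60\kappa\,z_1(z_1+v)}{1+z_2^2/\sigma^2}.
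\]
Suppose $\frac12\le|z|\le1$. The first and third terms add up to at most $3\kappa$. If $|z_2|\ge\sigma$, the second term is at most $-6\kappa$ and the fourth is at most $15\kappa b^2\le\kappa$. If $|z_2|<\sigma$, then $z_1(z_1+v)\ge\frac15$, so the fourth term is at most $-6\kappa$. In both cases the derivative is at most $-2\kappa$. Since $E$ is smooth and the speed is at most $2$, we get $E(z^+)\le E(z)$ on this annulus for all sufficiently small $\tau\le\frac1{10}$.

For $\frac12\le\ell\le1-\eta$, let $Y=\{z:|z|\le1,\ E(z)\le\ell/2+\eta/4\}$. Then
\[
\{|z|^2\le\ell\}\subseteq Y\subseteq\{|z|^2\le\ell+\eta\}.
\]
The set $Y$ is invariant. Indeed, if $|z|\le\frac12$, then $|z^+|^2\le0.49\le\ell$. For the other points of $Y$ we have $|z^+|\le\frac54$ and $E(z^+)\le\ell/2+\eta/4$, which forces $|z^+|^2\le\ell+\eta\le1$. So one round reduces the squared radius of the disc by at most $\eta$, and the lemma follows by induction.
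\end{proof}

\begin{theorem}\label{thm:linlow}
Consider \eqref{linex} with $n$ even, $N\ge100$, and $\tau$ sufficiently small in terms of $n$ and $N$.
\begin{enumerate}[(i)]
\item If $\alpha=0$ and $\eps=N^{-n-2}/n$, then $k$ rounds do not suffice at accuracy $\eps$, or at any smaller $\eps$, when
\[
k\le10^{-5}N^{2n+2}=10^{-5}(n\eps)^{-2+2/(n+2)} .
\]
\item If $\alpha=1$, the hypothesis of Theorem~\ref{thm:rate} holds with $\delta=1/(2n)$, and $\mathcal E_k\ge\frac12N^{-n-2}$ for all $k\le10^{-5}N^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Note that $\eta\le4\cdot10^4N^{-2n-2}$. In (i) we have $k\eta\le0.4$. Thus $X_k^\eps$ is nonempty by Lemma~\ref{lem:disc}, while $R(X+\eps\B)$ is empty by Lemma~\ref{lem:win}.

In (ii) we have $U\supseteq(1+1/n)\B$. Take $K=\tau(1+\delta)\B$. For small $\tau$, the input $u=-x/\tau-Ax$ is admissible on $K$ and gives $x^+=\tau(w+d)\in K$ for all $w\in W$, $d\in\delta\B$. Also $K+\delta\B\subseteq X$. Finally, $k\eta\le0.4\kappa$, so Lemma~\ref{lem:disc} with $\eps=0$ gives a point of $X_k$ with $|x_0|\ge1-0.4\kappa$. By Lemma~\ref{lem:win}, its distance from $R(X)$ is at least $\kappa/2$.
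\end{proof}

Part (ii) gives errors of order $k^{-1-2/n}$. As $n$ is arbitrarily large, neither the exponent $2$ in Theorem~\ref{thm:lin} nor the exponent $1$ in Theorem~\ref{thm:rate} can be improved for all dimensions, even with constants depending on $n$. Moreover, taking $N=100$ and letting $n$ grow in (i) shows that $10^{-9}\eps^{-2}/\log^2(1/\eps)$ rounds can be necessary with $a,r,D$ fixed.

\subsection{Example 2: Two nonlinear systems}

Let $n\ge2$, $0<\eps\le10^{-4}$ and $X=[-3,3]^n$, and in this subsection put $\rho=4\eps$. List the points of $(4\rho\mathbb Z)^{n-1}\cap[0,1]^{n-1}$ as $c_1,\dots,c_J$, with consecutive points adjacent in the grid. Then $J\ge(4\rho)^{1-n}$. Put $\sigma_i=(-1)^{i+1}$.

Let $\Gamma$ be the polygonal path that traverses $[-2,2]\times\{c_i\}$ in the direction $\sigma_i\mathbf e_1$, for $i=1,\dots,J$. Consecutive segments are joined at their ends by segments of length $4\rho$, and the last one is extended to $x_1=4\sigma_J$. Let $T$ be the open $\rho$-neighbourhood of $\Gamma$.

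Mollifying $\min\{\rho/2,\,2\max\{0,7\rho/8-\operatorname{dist}(x,\Gamma)\}\}$ at radius $\rho/8$ gives a smooth $2$-Lipschitz function $g$ with values in $[0,\rho/2]$. It vanishes outside $T$ and equals $2\eps$ within distance $2\eps$ of $\Gamma$. For $s\in\{1,2\}$, take the input $(u,u')$ and the disturbance $(w,w')$ in $[-1,1]\times\B$, and set
\begin{equation}\label{nonlinex}
\begin{gathered}
f=G_s(u,w)+\eps u'+g(x)w',\\
G_1(u,w)=(u+w)\mathbf e_2,\qquad G_2(u,w)=u\big(\cos(\pi w)\mathbf e_1+\sin(\pi w)\mathbf e_2\big).
\end{gathered}
\end{equation}
In $G_2$ one player picks a line and the other picks a direction along it. This is the move in Spencer's balancing game \cite{spencer1977}, which Kohn and Serfaty related to motion by curvature \cite{kohn2006}.

Both systems are smooth and have $|f|\le3$. With $M=3\sqrt n$, the first satisfies Assumption~\ref{as:A} and the second satisfies Assumption~\ref{as:I}. To check \eqref{isaacs} for the term $G_2$, take $u^*=0$ and choose $w^*$ so that the line is orthogonal to $p$. The other two terms involve one player each.

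\begin{theorem}\label{thm:nonlinlow}
Let $n\ge2$, $s\in\{1,2\}$, $0<\eps\le10^{-4}$ and $\tau\le\eps^2/3$. For system \eqref{nonlinex}, $k$ rounds do not suffice at accuracy $\eps$ when $k\le16^{-n-3}\eps^{-n-s}$.
\end{theorem}

\begin{proof}
Let $x^\circ$ be the first point of $\Gamma$. We show that it belongs to $X_k^\eps$ but not to $K=R(X+\eps\B)$.

\emph{Step 1: $x^\circ\notin K$.} Suppose otherwise. The last point of $\Gamma$ is at distance at least $1-\eps$ from $K$, so some $z\in\Gamma$ is at distance exactly $2\eps$ from $K$. Let $x\in K$ be nearest to $z$ and put $p=x-z$. Then $g(x)=2\eps$. For either $s$ there is $w$ with $\ip p{G_s(u,w)}\le0$ for all $u$. Together with $w'=-p/|p|$, this gives $\ip pf\le-2\eps^2$ for every input. Hence
\[
|x^+-z|^2\le4\eps^2-4\tau\eps^2+9\tau^2<4\eps^2 ,
\]
which contradicts the invariance of $K$.

\emph{Step 2: a measure of progress along $T$.} The part of $T$ with $|x_1|\le\frac74$ consists of $J$ cylinders. The part with $|x_1|\ge\frac54$ consists of $J+1$ pieces, which we call bends. We number them $0,\dots,J$, so that cylinder $i$ leads from bend $i-1$ to bend $i$. Distinct cylinders are at least $2\rho$ apart, as are distinct bends, and this exceeds the length of one step. Each cylinder and each bend has width at most $6\rho$ in the coordinate $x_2$.

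Let $\bar c_i$ be the value of $x_2$ on the axis of cylinder $i$, and put
\[
\phi_i(x)=\sigma_ix_1-(s-1)(x_2-\bar c_i)^2/\rho .
\]
On cylinder $i$ we have $|\nabla\phi_i|\le3$ and $|\phi_i-\sigma_ix_1|\le\rho$. Define $\Psi=2i+\max\{-1,\min\{1,\phi_i\}\}$ on cylinder $i$, and $\Psi=2i+1$ on bend $i$. The definitions agree on the overlaps.

\emph{Step 3: the gain of a constant disturbance.} Fix $(w,w',d)$ and take $u'=-d/\eps$. Outside $T$, the controller can stop the state by choosing $u$ with $G_s(u,w)=0$. We claim that from any $x\in T$ it can leave $T$ while $\Psi$ stays at most $\Psi(x)+\eta$, where $\eta=144\rho^{s+1}$.

We use a constant $u\in\{-1,1\}$ and write $v=G_s(u,w)$. After time $t\in\tau\mathbb Z$, the displacement is $tv+\xi$ with $|\xi|\le\rho t$. If $s=2$ and the state has remained in cylinder $i$, then $\phi_i$ has changed by
\begin{equation}\label{gain}
\ip{\nabla\phi_i(x)}{tv+\xi}-\frac{(tv_2+\xi_2)^2}{\rho}\le t\ip{\nabla\phi_i(x)}v+3\rho t-\frac{(tv_2+\xi_2)^2}{\rho}.
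\end{equation}

Suppose first that $s=1$, or that $s=2$ and $|\sin\pi w|\ge\frac14$. For $s=1$ choose $u$ with $uw\ge0$. In both cases $|v_2|\ge\frac14$, so $|tv_2+\xi_2|\ge t/8$. Up to time $49\rho$, the coordinate $x_1$ changes by less than $\frac14$. Until it leaves $T$, the state therefore stays in one cylinder if initially $|x_1|\le\frac32$, and in one bend otherwise. By the bound on the widths, it leaves $T$ by time $49\rho$. In a bend, $\Psi$ is constant. In a cylinder with $s=1$, it grows by at most $\rho t\le49\rho^2$. In a cylinder with $s=2$, choose the sign of $u$ so that $\ip{\nabla\phi_i(x)}v\le0$. Then \eqref{gain} is at most
\[
3\rho t-\frac{t^2}{64\rho}\le144\rho^3 .
\]

Suppose next that $s=2$ and $|\sin\pi w|<\frac14$, so that $|v_1|>0.96$. If $|x_1|>\frac32$, choose $u$ so that $|x_1|$ increases. The state then stays in its bend until it leaves $T$. Otherwise $x$ is in some cylinder $i$, and we choose $u$ with $\sigma_iv_1<0$. Then $\ip{\nabla\phi_i(x)}v\le-0.96+\frac12$, so \eqref{gain} is nonpositive. The state leaves $T$ either from this cylinder or from bend $i-1$, where $\Psi=2i-1\le\Psi(x)$. This proves the claim.

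\emph{Step 4: counting rounds.} For $\ell\le2J$, let $Y_\ell=(X\setminus T)\cup\{x\in T:\Psi(x)\le\ell\}$. Points of the second set lie in $[-2-\rho,2+\rho]^n$, so they and their successors lie in $X$. Step 3 shows that, for every constant disturbance, each state of $Y_{\ell-\eta}$ can be kept in $Y_\ell$ forever. By induction, $Y_{2J-k\eta}\subseteq X_k^\eps$. Since $\Psi(x^\circ)=1$, we have $x^\circ\in X_k^\eps$ for all $k\le J/\eta$. Finally,
\[
\frac J\eta\ge\frac{(16\eps)^{1-n}}{144(4\eps)^{s+1}}\ge16^{-n-3}\eps^{-n-s}.\qedhere
\]
\end{proof}

Thus both exponents in Theorem~\ref{thm:nonlin} are exact for every $n\ge2$. The example also bears on the schedule in \cite{decardi2020}, which starts from the single cell $X$ and bisects all retained cells in every round. The set $X\setminus T$ is never discarded and has more than half the volume of $X$, so at least $2^{k-1}$ cells remain after $k$ rounds. That schedule therefore needs a number of cells exponential in $\eps^{-n-s}$ before its output is contained in $R(X+\eps\B)$. By Proposition~\ref{prop:graph}, for small $\tau$ it is enough to repeat the rounds on a fixed grid of $O((\tau\eps)^{-n})$ cells.

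\section{Concluding remarks}\label{sec:concl}

For three classes of rapidly sampled systems, robust control invariance reduces, up to an accuracy $\eps$, to a number of constant-disturbance rounds that does not depend on the sampling period. For $n\ge2$, the worst-case exponent is $n+2$ for Lipschitz systems under Isaacs' condition and $n+1$ for disturbance affine systems. For linear systems with convex constraints, the best exponent valid in all dimensions is $2$. These results count rounds, each of which solves an infinite-horizon problem for every disturbance value, so they are not bounds on running time.

Two questions remain. For linear systems in a fixed even dimension, we have only located the exponent between $2-2/(n+2)$ and $2$. Also, the linear example uses a curved disturbance set, and we do not know whether fewer rounds suffice when the disturbance set and the unit ball are polytopes with a bounded number of vertices.

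\begin{thebibliography}{99}

\bibitem{blanchini1999}
F.~Blanchini, ``Set invariance in control,'' {\em Automatica}, vol.~35, no.~11, pp.~1747--1767, 1999.

\bibitem{bertsekas1972}
D.~Bertsekas, ``Infinite time reachability of state-space regions by using feedback control,'' {\em IEEE Transactions on Automatic Control}, vol.~17, pp.~604--613, 1972.

\bibitem{decardi2020}
B.~Decardi-Nelson and J.~Liu, ``Computing robust control invariant sets of constrained nonlinear systems: A graph algorithm approach,'' arXiv:2009.13581, 2020.

\bibitem{cqs1994}
P.~Cardaliaguet, M.~Quincampoix, and P.~Saint-Pierre, ``Some algorithms for differential games with two players and one target,'' {\em RAIRO Mod\'elisation Math\'ematique et Analyse Num\'erique}, vol.~28, no.~4, pp.~441--461, 1994.

\bibitem{cardaliaguet1996}
P.~Cardaliaguet, ``A differential game with two players and one target,'' {\em SIAM Journal on Control and Optimization}, vol.~34, no.~4, pp.~1441--1460, 1996.

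\bibitem{rungger2017}
M.~Rungger and P.~Tabuada, ``Computing robust controlled invariant sets of linear systems,'' {\em IEEE Transactions on Automatic Control}, vol.~62, pp.~3665--3670, 2017.

\bibitem{liu2022}
Z.~Liu and N.~Ozay, ``On the convergence of the backward reachable sets of robust controlled invariant sets for discrete-time linear systems,'' arXiv:2207.04726, 2022.

\bibitem{sadraddini2016}
S.~Sadraddini and C.~Belta, ``Safety control of monotone systems with bounded uncertainties,'' arXiv:1603.07419, 2016.

\bibitem{maity2023}
D.~Maity, ``Optimal intermittent sensing for pursuit-evasion games,'' arXiv:2303.15598, 2023.

\bibitem{krasovskii1988}
N.~N. Krasovskii and A.~I. Subbotin, {\em Game-Theoretical Control Problems}. New York: Springer, 1988.

\bibitem{assouad1983}
P.~Assouad, ``Plongements lipschitziens dans $\R^n$,'' {\em Bulletin de la Soci\'et\'e Math\'ematique de France}, vol.~111, pp.~429--448, 1983.

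\bibitem{spencer1977}
J.~Spencer, ``Balancing games,'' {\em Journal of Combinatorial Theory, Series B}, vol.~23, pp.~68--74, 1977.

\bibitem{kohn2006}
R.~V. Kohn and S.~Serfaty, ``A deterministic-control-based approach to motion by curvature,'' {\em Communications on Pure and Applied Mathematics}, vol.~59, no.~3, pp.~344--407, 2006.

\end{thebibliography}

\end{document}
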